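\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\def\mR{\mathbb{R}} \def\mC{\mathbb{C}} \def\mE{\mathbb{E}} \def\mP{\mathbb{P}}
\def\rT{\mathrm{T}} \def\rd{\mathrm{d}} \def\re{\mathrm{e}}
\def\Re{\mathrm{Re}\,} \def\Tr{\mathrm{Tr}\,} \def\dist{\mathrm{dist}}
\def\bE{\mathbf{E}} \def\bJ{\mathbf{J}}
\def\cA{\mathcal{A}} \def\cC{\mathcal{C}} \def\cE{\mathcal{E}} \def\cG{\mathcal{G}}
\def\cH{\mathcal{H}} \def\cR{\mathcal{R}} \def\cS{\mathcal{S}} \def\cU{\mathcal{U}}
\def\cW{\mathcal{W}}
\def\bra{\langle} \def\ket{\rangle} \def\ox{\otimes} \def\eps{\varepsilon}

\title{\Large\bf Exact Mean Square Stability Margins of Open Quantum Stochastic Systems with Nondegenerate Noise and Weyl Quantized Hamiltonian Perturbations}
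\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the robust stability condition of Sichani, Vladimirov and Petersen can be relaxed for open quantum oscillators whose noise matrix has full row rank. The perturbation of the Hamiltonian is time-invariant and satisfies their matrix operator inequality. Apart from this, its Weyl symbol is an arbitrary real tempered distribution. We associate a classical exponent with the inequality: the growth rate of those solutions of a differential inclusion whose work is dominated by a path metric. This exponent bounds the growth rate of the root mean square for every admissible perturbation. Conversely, we construct Hamiltonians which show that, up to an arbitrarily small enlargement of the uncertainty class, neither the resulting region of exponential mean square stability nor the decay rate can be improved. For $n/2$ identical uncoupled modes with damping $\kappa$, frequency $\omega$ and isotropic uncertainty, the exact gain margin is $\sqrt{\kappa^2+\omega^2}$, whereas their condition gives $\kappa/\sqrt n$. Further examples show that the margin can be infinite and that deciding robust stability is NP-hard.
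\end{abstract}

\noindent\textbf{Keywords:} open quantum stochastic system, Weyl quantization, superpositiveness, differential inclusion, stability margin.

\section{INTRODUCTION}

The Weyl calculus turns a function on phase space into an operator, and its derivatives into commutators with positions and momenta \cite{F}. This correspondence does not preserve inequalities, and a rough symbol can couple distant parts of phase space. A bound on the force exerted by a quantized Hamiltonian therefore has no evident classical meaning. Our purpose is to find what exactly such a bound implies for the stability of an open quantum system.

For systems governed by quantum stochastic differential equations (QSDEs) \cite{HP}, robust mean square stability under Hamiltonian uncertainty has been derived from small gain conditions \cite{PUJ} and Popov conditions \cite{JPU,P}. Invariant states of perturbed oscillators are studied in \cite{AFN,VPJ}. The closest work is \cite{SVP}. There, the vector $Z=i[H_1,X]$, produced by a Weyl quantized perturbation $H_1$, is constrained by a matrix operator inequality, and stability is deduced from a linear matrix inequality (LMI). These stability conditions are sufficient ones, and we know of no published converse for the uncertainty class of \cite{SVP}.

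In the present paper, the LMI is replaced by the sign of a classical exponent $\chi$. The operator inequality defines a field of ellipsoids of admissible forces, and hence a differential inclusion of the kind used in absolute stability theory \cite{MP}. Stability of this inclusion is too strong a requirement, because a time-invariant Hamiltonian can do only a limited amount of work between two points. The exponent $\chi$ counts only the solutions which respect this limit. If the noise matrix has full row rank, then $\chi<0$ implies robust stability, with no smoothness assumption on $H_1$ (Theorem~\ref{thm:up}). If $\chi\ge0$, then every strictly larger uncertainty class contains a Hamiltonian which destroys exponential mean square stability (Theorem~\ref{thm:low}). Under the rank condition, $\chi<0$ thus describes the largest open set of parameters for which the stability theorem of \cite{SVP} is true (Theorem~\ref{thm:main}).

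The upper bound combines two known ideas: localization of a state by continuous measurement \cite{GP,BHJ}, and the deduction of stability from a fluid limit \cite{D}. Rigorous classical limits for open systems were obtained in \cite{HRR,GHZ} for smooth symbols with bounded derivatives of order two and higher. Here only the first commutators are controlled, so there need not be a classical flow to follow. The differential inclusion and the work constraint take its place.

Sections~\ref{sec:not} and \ref{sec:sys} fix the notation and the model. Section~\ref{sec:pert} extracts estimates from the operator inequality, and Section~\ref{sec:bal} defines $\chi$. The upper bound is proved in Section~\ref{sec:up}, and worst-case Hamiltonians are constructed in Section~\ref{sec:low}. Section~\ref{sec:crit} states the resulting criterion, which is evaluated for three examples in Section~\ref{sec:ex}. Section~\ref{sec:conc} concludes.

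\section{NOTATION}\label{sec:not}

Vectors are columns, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the Hilbert space norm or, for matrices, the Frobenius norm. The system variables $X=(X_j)_{1\le j\le n}$ are real linear combinations of positions and momenta on $\cH:=L^2(\mR^{n/2})$. They satisfy $[X,X^\rT]=2i\Theta$ with a nonsingular real antisymmetric matrix $\Theta$, and $\Upsilon:=(2\Theta)^{-1}$.

Let $\cS\subset\cH$ be the Schwartz space and $N:=1+X^\rT X$. For an integer $p$, the completion of $\cS$ in the norm $\|\psi\|_p:=\|N^{p/2}\psi\|$ is denoted by $\cH_p$. For $p\ge0$, this norm is equivalent to the sum of $\|Q\psi\|$ over monomials $Q$ in $X$ of degree at most $p$, and $\cS=\bigcap_p\cH_p$. An operator has \emph{order} $k$ if it is bounded from $\cH_{p+k}$ to $\cH_p$ for all $p$.

The Weyl operators $D_x:=\re^{-i(\Upsilon x)^\rT X}$ satisfy $D_x^\dagger XD_x=X+x$. The normalized ground state of $N$ is a centred Gaussian vector $\zeta$, and $\zeta_x:=D_x\zeta$. The letters $b,c$ denote positive constants which may change from line to line. In Sections~\ref{sec:pert}--\ref{sec:up}, they depend only on the nominal system, the uncertainty parameters and the time horizon. In particular, they are independent of $H_1$ and of the state.

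\section{UNCERTAIN OPEN QUANTUM SYSTEMS}\label{sec:sys}

As in \cite{SVP}, the system has the Hamiltonian $H=\frac12X^\rT RX+H_1$ and the coupling operators $MX$, where $R$ is real symmetric and $M\in\mR^{m\times n}$. It is driven by vacuum fields $W$ with the It\^o matrix $\Omega=I_m+iJ\succcurlyeq0$, where $J$ is real antisymmetric:
\begin{equation}\label{qsde}
\rd X=(AX+Z)\rd t+B\rd W,\qquad Z:=i[H_1,X].
\end{equation}
Here $B=2\Theta M^\rT$, and the matrix
$$
A=2\Theta S,\qquad S:=R+M^\rT JM,
$$
is assumed to be Hurwitz. The upper bound will also use the condition
\begin{equation}\label{rank}
\mathrm{rank}\,B=n,\qquad\text{or equivalently,}\qquad M^\rT M\succ0.
\end{equation}
For $n=2$, it follows from $\Tr A\ne0$. For any $n$, it can be achieved without changing $A$ by appending arbitrarily weak channels with a zero block in $J$.

The perturbation $H_1$ is the Weyl quantization of a real tempered distribution, regarded as a Hermitian form on $\cS$. The symbol of $Z$ is $2\Theta$ times the gradient of this distribution. Given $G_1,\dots,G_d\in\mR^{n\times n}$, put
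\begin{equation}\label{Phi}
\Phi(P):=\sum_{k=1}^dG_kPG_k^\rT .
\end{equation}
For $\mu_0\ge0$, let $\cU(\Phi,\mu_0)$ consist of those $H_1$ for which $ZZ^\rT\preccurlyeq\Phi(XX^\rT)+\mu_0I_n$ in the sense of superpositiveness \cite{SVP}. This means that the entries of $Z$ map $\cS$ to $\cH$ and
\begin{equation}\label{ZZ}
\|u^\rT Z\psi\|^2\le\sum_{k=1}^d\|u^\rT G_kX\psi\|^2+\mu_0|u|^2\|\psi\|^2,\qquad u\in\mC^n,\ \psi\in\cS.
\end{equation}
Let $\cU(\Phi)$ be the union of these classes over $\mu_0$. With $G_k=\sqrt{\mu_1}\,\Gamma_k$, Theorem 1 of \cite{SVP} asserts mean square stability on $\cU(\Phi)$ if
\begin{equation}\label{LMI}
A^\rT\Pi+\Pi A+(\mu_1+\gamma)\Pi+\frac1{\mu_1}\sum_{k=1}^dG_k^\rT\Pi G_k\preccurlyeq0
\quad\text{for some }\Pi\succ0,\ \mu_1,\gamma>0.
\end{equation}

Since $H_1$ may be rough, the meaning of (\ref{qsde}) has to be specified. Put
$$
\Lambda:=\frac1{\sqrt2}\begin{bmatrix}\Omega^{1/2}\\ i\Omega^{1/2}\end{bmatrix},\qquad L:=\Lambda MX,\qquad K:=-iH-\frac12\sum_kL_k^\dagger L_k .
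$$
Then $\Lambda^*\Lambda=\Omega$ and $\Lambda^\rT\Lambda=0$, whence $(2\Re\Lambda)^\rT(2\Re\Lambda)=2I_m$. The generator of (\ref{qsde}) is $\cG(O)=K^\dagger O+OK+\sum_kL_k^\dagger OL_k$. The commutation relations and $[X,H_1]=iZ$ give
\begin{align}
\cG(X)&=AX+Z,\qquad \cG(N)=X^\rT(AX+Z)+(AX+Z)^\rT X+\|B\|^2,\label{GX}\\
\cG(H_1)&=-\tfrac12\big(Z^\rT(S-iM^\rT M)X+X^\rT(S^\rT+iM^\rT M)Z\big),\label{GH}
\end{align}
as forms on $\cS$, with $[H_1,H_1]$ read as zero. We use the standard representation of the dynamics by the linear stochastic Schr\"odinger equation \cite{H}
\begin{equation}\label{sse}
\rd\psi_t=K\psi_t\rd t+\sum_kL_k\psi_t\rd w_k,
\end{equation}
where $w$ is a classical standard Wiener process with law $\mP_0$ and expectation $\mE_0$. Lemma~\ref{lem:wp} shows that (\ref{sse}) is well posed. For a unit vector $\psi_0$, the system state at time $t$ is $\mE_0|\psi_t\ket\bra\psi_t|$, and mixed initial states are treated by linearity. The expectation in this state is denoted by $\bE$, and $V(t):=\bE(X^\rT X)$.

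Let $\alpha(H_1)$ be the infimum of those $a\in\mR$ for which there is a constant $C$ such that
\begin{equation}\label{est}
V(t)\le C\big(\re^{2at}V(0)+1\big)\quad\text{for all }t\ge0\text{ and all initial states.}
\end{equation}
The system is \emph{mean square stable} if $\alpha(H_1)<0$. This is the exponential notion of \cite[Definition 1]{PUJ}, and it is also the estimate derived from (\ref{LMI}) in \cite{SVP}.

\section{ESTIMATES FOR THE PERTURBATION}\label{sec:pert}

With $G(\delta):=\sum_k\delta_kG_k$, consider the possibly degenerate ellipsoids
$$
\cE(x):=\{G(\delta)x:\ \delta\in\mR^d,\ |\delta|\le1\},\qquad x\in\mR^n .
$$
They have the support function $u\mapsto\sqrt{u^\rT\Phi(xx^\rT)u}$ and are Lipschitz in $x$ in the Hausdorff distance. Put $\overline H(x):=\bra\zeta_x,H_1\zeta_x\ket$. For a unit vector $\phi\in\cS$, write $\bra O\ket:=\bra\phi,O\phi\ket$ and
\begin{equation}\label{xzs}
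x:=\bra X\ket,\quad z:=\bra Z\ket,\quad \Sigma:=\Re\bra(X-x)(X-x)^\rT\ket,\quad s:=1+\Tr\Sigma .
\end{equation}
Then $\bra N\ket=|x|^2+s$, and $\|Z_j\phi\|^2\le c\bra N\ket$ by (\ref{ZZ}).

\begin{lem}\label{lem:sym}
For any $H_1\in\cU(\Phi,\mu_0)$ and any unit vector $\phi\in\cS$,
\begin{gather}
\dist(z,\cE(x))\le c\sqrt s,\label{force}\\
|\bra H_1\ket-\overline H(x)|+|\bra\cG(H_1)\ket+z^\rT Sx|\le c\sqrt{s\bra N\ket}.\label{energy}
\end{gather}
\end{lem}

\begin{proof}
For a real unit vector $u$, (\ref{ZZ}) gives $(u^\rT z)^2\le u^\rT\Phi(xx^\rT)u+cs$, which implies (\ref{force}). The second term in (\ref{energy}) is bounded by substituting $X=x+(X-x)$ into (\ref{GH}) and applying the Cauchy--Schwarz inequality.

For the first term, we adapt the rotation argument of Maurey and Pisier \cite{Pi}. Let $X'$ be the variables of a second copy of $\cH$, and put $Q:=(X-x)^\rT\Upsilon(X'-x)$. Since $i[Q,X]=X'-x$ and $i[Q,X']=-(X-x)$, the unitary $\re^{-i\theta Q}$ rotates the pair $(X-x,X'-x)$ through the angle $\theta$. The curve $\varphi_\theta:=\re^{-i\theta Q}(\phi\ox\zeta_x)$ is smooth in the Schwartz space, and the expectation of $|X-x|^2+|X'-x|^2$ along it is constant and at most $cs$. The function $f(\theta):=\bra\varphi_\theta,(H_1\ox I)\varphi_\theta\ket$ satisfies
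$$
f(0)=\bra H_1\ket,\qquad f(\pi/2)=\overline H(x),\qquad f'(\theta)=-\bra\varphi_\theta,Z^\rT\Upsilon(X'-x)\varphi_\theta\ket .
$$
As $Z_jN^{-1/2}$ is bounded, $\|Z_j\varphi_\theta\|^2\le c(|x|^2+s)$. Hence $|f'|\le c\sqrt{s\bra N\ket}$.
\end{proof}

Since $2\Theta\nabla\overline H(x)=\bra\zeta_x,Z\zeta_x\ket$, it follows from (\ref{force}) that
\begin{equation}\label{grad}
\dist(2\Theta\nabla\overline H(x),\cE(x))\le c,\qquad x\in\mR^n.
\end{equation}
Together with (\ref{energy}), this gives $|\bra H_1\ket-\overline H(0)|\le c\bra N\ket$. Thus $H_1$ and $K$ extend to bounded operators from $\cH_1$ to $\cH_{-1}$. We call $H_1$ \emph{regular} if all iterated commutators of the entries of $Z$ with those of $X$ are bounded from $\cH_1$ to $\cH$.

\begin{lem}\label{lem:wp}
Let $H_1\in\cU(\Phi,\mu_0)$, and let $\psi_0\in\cH_1$ be a unit vector of $\cH$.

(a) Equation (\ref{sse}) has a unique adapted solution with $\mE_0\int_0^T\|\psi_t\|_1^2\rd t<\infty$ for all $T$. It satisfies $\mE_0\|\psi_t\|^2=1$ and $1+V(t)\le\re^{c_0t}(1+V(0))$, with $c_0$ independent of $H_1$, $\psi_0$ and $t$.

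(b) If $H_1$ is regular, then it has order $2$. If also $\psi_0\in\cS$, then $\mE_0\sup_{t\le T}\|\psi_t\|_p^2<\infty$ for all $p,T$.

(c) There are regular $H_1^j\in\cU(\Phi,\mu_0+c)$ and unit vectors $\psi_0^j\in\cS$ whose mean squares satisfy $V^j(0)\to V(0)$ and $V(t)\le\liminf_jV^j(t)$.
\end{lem}

\begin{proof}
(a) We use the following It\^o formula \cite{KR}. If $\rd\psi=f\rd t+\sum_kg_k\rd w_k$, where $\psi,f,g_k$ are adapted and square integrable with values in $\cH_1,\cH_{-1},\cH$, respectively, then $\psi$ has a continuous version in $\cH$, and
$$
\mE_0\|\psi_t\|^2=\|\psi_0\|^2+\mE_0\int_0^t\Big(2\Re\bra\psi,f\ket+\sum_k\|g_k\|^2\Big)\rd\tau .
$$
For (\ref{sse}) the integrand vanishes, which proves norm conservation and uniqueness. For existence, compress $K$ and $L_k$ to the finite-dimensional spectral subspaces of $N$. The projections commute with $N$, so the resulting Galerkin solutions $\varphi$ satisfy
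\begin{equation}\label{gal}
\frac{\rd}{\rd t}\mE_0\|\varphi_t\|_p^2\le\mE_0\bra\varphi_t,\cG(N^p)\varphi_t\ket,\qquad p\ge1.
\end{equation}
By (\ref{GX}), $\cG(N)\preccurlyeq c_0N$. Gronwall's inequality gives the asserted bound for $\varphi$. A weak limit of the Galerkin solutions solves the linear equation (\ref{sse}) and inherits this bound.

(b) Commuting monomials in $X$ through $Z$, and using duality for negative $p$, shows that $Z$ has order $1$. Hence $[H_1,N]$ has order $2$, and $[H_1,N^p]$ has order $2p$. The identity $N^pH_1=H_1N^p+[N^p,H_1]$ shows that $H_1$ maps $\cH_{2p+1}$ to $\cH_{2p-1}$, so it has order $2$ by duality and interpolation. The part of $\cG(N^p)$ which does not involve $H_1$ is a polynomial in $X$ of degree at most $2p$. Therefore $\cG(N^p)\preccurlyeq C_pN^p$, where $C_p$ may depend on $H_1$. Now (\ref{gal}) bounds every moment, and Doob's inequality, applied to (\ref{sse}), bounds the supremum.

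(c) Let $\gamma_j$ be smooth even probability densities supported in $|y|\le1/j$, and put $H_1^j:=\int D_y^\dagger H_1D_y\gamma_j(y)\rd y$. By convexity and evenness, (\ref{ZZ}) holds for $H_1^j$ with $\mu_0+c$ in place of $\mu_0$. Commutators with $X$ become derivatives of $\gamma_j$, so $H_1^j$ is regular. Also, $H_1^j\to H_1$ boundedly and strongly as operators from $\cH_1$ to $\cH_{-1}$. Choose $\psi_0^j\to\psi_0$ in $\cH_1$. The It\^o formula, the bound in (a) and dominated convergence give
$$
\mE_0\|\psi^j_t-\psi_t\|^2\le\|\psi_0^j-\psi_0\|^2+2\mE_0\int_0^t\|\psi^j-\psi\|_1\|(H_1^j-H_1)\psi\|_{-1}\rd\tau\to0 .
$$
The claim follows from the lower semicontinuity of $\mE_0\|\cdot\|_1^2$.
\end{proof}

\section{BALANCED CLASSICAL TRAJECTORIES}\label{sec:bal}

Consider the differential inclusion
\begin{equation}\label{inc}
\dot y\in Ay+\cE(y).
\end{equation}
Since $|\dot y|\le c|y|$, a nonzero solution never vanishes. For any absolutely continuous curve $y$, define the \emph{work}
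\begin{equation}\label{work}
\cW_y(t,t'):=-\int_t^{t'}\dot y^\rT Sy\,\rd\tau=-\int_t^{t'}(\dot y-Ay)^\rT Sy\,\rd\tau=\int_t^{t'}\dot y^\rT\Upsilon(\dot y-Ay)\rd\tau .
\end{equation}
The three expressions agree because $S=\Upsilon A$ and $\Upsilon$ is antisymmetric. Define also a length element and a pseudometric by
$$
|v|_x:=\max_{z\in\cE(x)}v^\rT\Upsilon z,\qquad \varrho(x,x'):=\inf\int|\dot\xi|_\xi\,\rd\tau ,
$$
where the infimum is over Lipschitz paths $\xi$ from $x$ to $x'$. The function $\varrho$ is continuous and homogeneous of degree two. A solution of (\ref{inc}) is called \emph{balanced} if
\begin{equation}\label{bal}
|\cW_y(t,t')|\le\varrho(y(t),y(t'))\qquad\text{for all }t,t'.
\end{equation}
For example, suppose $\dot y=Ay+2\Theta\nabla f(y)$, where $f$ is smooth and $2\Theta\nabla f(x)\in\cE(x)$ everywhere. Then $\cW_y$ is the increment of $f$, and $f$ is $1$-Lipschitz with respect to $\varrho$, so $y$ is balanced.

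Let $\beta(T)$ be the supremum of $|y(T)|$ over balanced trajectories on $[0,T]$ with $|y(0)|\le1$. It is finite, and it is positive because the nominal trajectories are balanced. Balance is preserved by scaling, restriction and time shifts, so $\beta(T+T')\le\beta(T)\beta(T')$. Our exponent is
\begin{equation}\label{chi}
\chi(\Phi):=\inf_{T>0}\frac{\ln\beta(T)}T=\lim_{T\to\infty}\frac{\ln\beta(T)}T .
\end{equation}

For $\eta>0$, let $\varrho_\eta$ be the path metric with the length element $|v|_x+\eta(1+|x|)|v|$. Call a curve \emph{$\eta$-balanced} if
$$
\dist(\dot y-Ay,\cE(y))\le\eta|y|\ \text{ a.e.},\qquad|\cW_y(t,t')|\le\varrho_\eta(y(t),y(t'))+\eta\ \text{ for all }t,t'.
$$
Define $\beta_\eta(T)$ in the same way as $\beta(T)$, using these curves.

\begin{lem}\label{lem:comp}
For every $T$, $\beta_\eta(T)\to\beta(T)$ as $\eta\to0$. The function $\Phi\mapsto\chi(\Phi)$ is upper semicontinuous.
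\end{lem}

\begin{proof}
Let $y_j$ be $\eta_j$-balanced, with $\eta_j\to0$ and $|y_j(0)|\le1$. These curves are uniformly Lipschitz. Along a subsequence, $y_j\to y$ uniformly and $\dot y_j\to\dot y$ weakly in $L^2$. By convexity of the ellipsoids, $y$ solves (\ref{inc}), and $\cW_{y_j}\to\cW_y$ by the first expression in (\ref{work}). Attaching two short segments to any fixed path from $y(t)$ to $y(t')$ shows that $\limsup_j\varrho_{\eta_j}(y_j(t),y_j(t'))\le\varrho(y(t),y(t'))$. Hence $y$ is balanced, which proves the first claim.

If $\Phi_j\to\Phi$ as linear maps, then the support functions of the ellipsoids converge uniformly over unit vectors $x,u$. The balanced trajectories for $\Phi_j$ are therefore $\eta_j$-balanced for $\Phi$, with $\eta_j\to0$. Thus $\beta(T)$ is upper semicontinuous in $\Phi$, and so is the infimum in (\ref{chi}).
\end{proof}

\section{UPPER BOUND FOR THE MEAN SQUARE}\label{sec:up}

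Until Theorem~\ref{thm:up}, we assume (\ref{rank}), fix a horizon $T$, and take a regular $H_1\in\cU(\Phi,\mu_0)$ and a unit vector $\psi_0\in\cS$. Put $r^2:=1+V(0)$.

By Lemma~\ref{lem:wp}(b), $\psi_t\in\cS$ almost surely, and for every symmetric operator $O$ of finite order,
$$
\rd\bra\psi,O\psi\ket=\bra\psi,\cG(O)\psi\ket\rd t+2\sum_k\Re\bra\psi,OL_k\psi\ket\rd w_k,
$$
where the stochastic integral is a martingale. In particular, $\|\psi_t\|^2$ is a martingale. Let $\mP:=\|\psi_T\|^2\mP_0$, with expectation $\mE$. Under $\mP$, the vector $\psi_t$ never vanishes on $[0,T]$. A subscript $t$ will indicate that $\bra\cdot\ket$ and the quantities (\ref{xzs}) are evaluated at $\phi_t:=\psi_t/\|\psi_t\|$. Then $\mE\bra N\ket_t=1+V(t)\le cr^2$, and by Bayes' rule,
\begin{equation}\label{mart}
Y_t:=x_t-x_0-\int_0^t(Ax_\tau+z_\tau)\rd\tau,\qquad
\ell_t:=\bra H_1\ket_t-\bra H_1\ket_0-\int_0^t\bra\cG(H_1)\ket_\tau\rd\tau
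\end{equation}
are continuous $\mP$-martingales, with $Y$ square integrable. The next lemma shows that the states $\phi_t$ quickly become narrow on the scale $r$.

\begin{lem}\label{lem:loc}
For $0<t\le T$,
$$
\mE s_t\le cr^{2/3}+\min(s_0,c/t),\qquad \mE|Y_t|^2\le s_0+cr\sup_{\tau\le T}\sqrt{\mE s_\tau}.
$$
\end{lem}

\begin{proof}
By the It\^o formula for a quotient, the diffusion coefficient of $x_t$ is
$$
\Xi_t=2\Re\bra(X-x_t)L^\rT\ket_t=2\Re\big((\Sigma_t+i\Theta)M^\rT\Lambda^\rT\big).
$$
The change of measure preserves quadratic variation, so $\mE|Y_t|^2=\int_0^t\mE\|\Xi_\tau\|^2\rd\tau$. The choice of $\Lambda$ and (\ref{rank}) give $\|\Xi_t\|^2\ge\|\Sigma_tM^\rT\|^2-c\ge bs_t^2-c$.

Put $\sigma(t):=\mE s_t=\mE\bra N\ket_t-\mE|x_t|^2$. By (\ref{GX}) and (\ref{mart}),
$$
\sigma(t)+\mE|Y_t|^2=s_0+\int_0^t\Big(2\,\mE\,\Re\bra(X-x_\tau)^\rT(AX+Z)\ket_\tau+\|B\|^2\Big)\rd\tau .
$$
Since $r,\sigma\ge1$, the integrand is at most $cr\sqrt\sigma$, which proves the second bound. Differentiating and using the inequalities of Jensen and Young, we obtain
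$$
\dot\sigma\le cr\sqrt\sigma-b\sigma^2\le cr^{4/3}-\tfrac b2\sigma^2 .
$$
For a large enough $c$, both $cr^{2/3}+s_0$ and $cr^{2/3}+2/(bt)$ are supersolutions. This proves the first bound.
\end{proof}

We now show that the centre of a narrow state follows a nearly balanced trajectory.

\begin{lem}\label{lem:step}
For every $\eps>0$, there is $C_\eps$, independent of $H_1$ and $\psi_0$, such that
$$
V(T)\le(\beta(T)^2+\eps)r^2+C_\eps s_0 .
$$
\end{lem}

\begin{proof}
By Lemma~\ref{lem:comp}, choose $\eta$ with $\beta_\eta(T)^2<\beta(T)^2+\eps$. When $s_0/r^2$ is bounded away from zero, the claim follows from $V(T)\le cr^2$. It therefore suffices to prove that
\begin{equation}\label{goal}
V(T)\le(\beta_\eta(T)^2+o(1))r^2\qquad\text{as }s_0/r^2\to0 .
\end{equation}
All the terms $o(\cdot)$ in this proof are uniform in $H_1$, $\psi_0$ and $t\le T$. Since $s_0\ge1$, we have $r\to\infty$, and Lemma~\ref{lem:loc} gives $\mE s_t+\mE|Y_t|^2=o(r^2)$.

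By (\ref{force}), there is a progressively measurable process $\delta_t$ in the unit ball with $|z_t-G(\delta_t)x_t|\le c\sqrt{s_t}$. For instance, increase $c$ and take the first suitable element of a fixed dense sequence. Let $y$ solve
$$
\dot y=(A+G(\delta_t))y,\qquad y_0=x_0 .
$$
This is an adapted solution of (\ref{inc}), with the deterministic bound $|y|+|\dot y|\le cr$. Subtracting its equation from the first equation in (\ref{mart}) and applying Gronwall's inequality gives
\begin{equation}\label{track}
\mE|x_t-y_t|^2+\mE|z_t-G(\delta_t)y_t|^2=o(r^2).
\end{equation}
In particular, $V(T)=\mE|y_T|^2+o(r^2)$.

Consider the defect of the energy balance,
$$
\Delta_t:=\overline H(y_t)-\overline H(y_0)-\cW_y(0,t).
$$
It is adapted, and $|\dot\Delta|\le cr^2$ because $|\nabla\overline H(x)|\le c(1+|x|)$ by (\ref{grad}). Moreover,
\begin{align*}
\Delta_t-\ell_t={}&\big(\overline H(y_t)-\overline H(x_t)\big)+\big(\overline H(x_t)-\bra H_1\ket_t\big)-\big(\overline H(x_0)-\bra H_1\ket_0\big)\\
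&+\int_0^t\Big(\bra\cG(H_1)\ket_\tau+(G(\delta_\tau)y_\tau)^\rT Sy_\tau\Big)\rd\tau .
\end{align*}
By (\ref{energy}), (\ref{track}) and the Cauchy--Schwarz inequality, $\mE|\Delta_t-\ell_t|=o(r^2)$.

A Lipschitz process which is this close to a martingale must be small. Indeed, put $t_j:=jt/k$ for a fixed integer $k$. Since $\mE(\Delta_{t_j}(\ell_{t_{j+1}}-\ell_{t_j}))=0$,
$$
\mE\Delta_t^2=\sum_{j=0}^{k-1}\mE\Big(2\Delta_{t_j}(\Delta_{t_{j+1}}-\Delta_{t_j})+(\Delta_{t_{j+1}}-\Delta_{t_j})^2\Big)\le k\,o(r^4)+\frac{cr^4}k .
$$
As $k$ is arbitrary, $\mE\Delta_t^2=o(r^4)$. Applying this on a finite grid and using the Lipschitz bound, we find that $\sup_{t\le T}|\Delta_t|\le\eta r^2/2$ with probability $1-o(1)$.

By (\ref{grad}), the function $x\mapsto\overline H(rx)/r^2$ is $1$-Lipschitz with respect to $\varrho_\eta$ for large $r$. On the above event, $y/r$ is therefore $\eta$-balanced, and $|y_T|\le\beta_\eta(T)r$. On its complement, $|y_T|\le cr$. This proves (\ref{goal}).
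\end{proof}

\begin{thm}\label{thm:up}
Suppose $\mathrm{rank}\,B=n$. For every $a>\chi(\Phi)$ and $\mu_0\ge0$, the estimate (\ref{est}) holds for all $H_1\in\cU(\Phi,\mu_0)$ with a common constant $C$. In particular, $\alpha(H_1)\le\chi(\Phi)$ for all $H_1\in\cU(\Phi)$.
\end{thm}

\begin{proof}
Choose $T$ with $\beta(T)<\re^{aT}$. Then choose small $\eps,\tau>0$ and a number $q$ so that
$$
(\beta(T)^2+\eps)\re^{c_0\tau}<q<\re^{2a(T+\tau)}.
$$
Suppose first that $H_1$ is regular and $\psi_0\in\cS$. By uniqueness and linearity of (\ref{sse}), $V(\tau+T)$ is the $\mP$-average of the mean square at time $T$ for the initial state $\phi_\tau$. Lemmas~\ref{lem:step}, \ref{lem:wp}(a) and \ref{lem:loc} give
$$
V(\tau+T)\le(\beta(T)^2+\eps)\re^{c_0\tau}r^2+cC_\eps(r^{2/3}+1/\tau)\le qV(0)+C',
$$
where $C'$ is independent of $H_1$ and $\psi_0$. Apply this with $\mu_0+c$ in place of $\mu_0$. By Lemma~\ref{lem:wp}(c) and linearity, the inequality extends to all $H_1\in\cU(\Phi,\mu_0)$ and all initial states.

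At the times $t=k(T+\tau)$, iteration gives $V(t)\le q^kV(0)+C'\sum_{j<k}q^j$. The sum is bounded if $a\le0$, and is $O(\re^{2at})$ if $a>0$. Since $V(0)\ge\bra\zeta,X^\rT X\zeta\ket>0$, this proves (\ref{est}) at these times. Lemma~\ref{lem:wp}(a) covers the intermediate times.
\end{proof}

\section{WORST-CASE HAMILTONIANS}\label{sec:low}

This section does not use (\ref{rank}). For maps of the form (\ref{Phi}), write $\Phi\prec\Psi$ if $\Phi(xx^\rT)\prec\Psi(xx^\rT)$ for all real $x\ne0$. We fix such a pair and denote the ellipsoids of $\Psi$ by $\cE_\Psi$. Balance refers to $\Phi$ unless stated otherwise.

A curve $y$ is \emph{advancing} if every time has a neighbourhood on which $u^\rT\dot y\ge1$ a.e.\ for some constant vector $u$. A nonzero balanced trajectory on an open interval is \emph{simple} if it is constant, or if it is advancing and is either injective or a periodic parametrization of a simple closed curve. The following lemma shows that classical Hamiltonians generate such trajectories approximately.

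\begin{lem}\label{lem:real}
On any compact subinterval of its domain, a simple trajectory $y$ is a uniform limit of solutions of equations
\begin{equation}\label{ode}
\dot\xi=A\xi+2\Theta\nabla f(\xi),\qquad f\in C_c^\infty(\mR^n\setminus\{0\}),\quad 2\Theta\nabla f(x)\in\cE_\Psi(x)\ \text{ for all }x.
\end{equation}
\end{lem}

\begin{proof}
Primes will mark the objects associated with $\Phi':=(\Phi+\Psi)/2$. By homogeneity, there is $b>0$ such that $\cE'(x)$ contains the $b|x|$-neighbourhood of $\cE(x)$, the set $\cE_\Psi(x)$ contains that of $\cE'(x)$, and $|v|'_x\ge|v|_x+b|x||v|$. In particular, $|\cdot|'$ is a smooth Riemannian metric away from the origin, and $\varrho'>\varrho$ for distinct points.

\emph{Step 1: smoothing the curve.} Suppose $y$ is not constant. We work on a slightly larger compact interval, or on the circle in the periodic case. Mollification in time gives smooth curves $y_j$ with bounded velocities such that $y_j\to y$ uniformly and $\dot y_j\to\dot y$ in $L^1$. By convexity, $\dist(\dot y_j-Ay_j,\cE(y_j))\to0$ uniformly.

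In the periodic case, we also need the work over a period to vanish. This work is the quadratic functional $\cW(y)=-\oint\dot y^\rT M^\rT JMy\,\rd t$, and $\cW(y)=0$ by (\ref{bal}). If $M^\rT JMy$ is constant, then so is $M^\rT JMy_j$, and $\cW(y_j)=0$. Otherwise, choose a smooth periodic $\xi$ with $\oint\dot\xi^\rT M^\rT JMy\,\rd t\ne0$. The equation
$$
\cW(y_j+h\xi)=\cW(y_j)-2h\oint\dot\xi^\rT M^\rT JMy_j\,\rd t+h^2\cW(\xi)=0
$$
has a root $h_j\to0$, and we replace $y_j$ by $y_j+h_j\xi$.

Let $0<t'-t\le\tau$, and put $x:=y_j(t)$ and $v:=(y_j(t')-x)/(t'-t)$. Since $y$ is advancing, $|v|$ is bounded away from zero for small $\tau$ and large $j$. By convexity, $v=Ax+z+O(\tau)+o(1)$ for some $z\in\cE(x)$. As $-v^\rT Sx=v^\rT\Upsilon(v-Ax)$, it follows that
$$
\frac{|\cW_{y_j}(t,t')|}{t'-t}\le|v|_x+O(\tau)+o(1),\qquad
\frac{\varrho'(y_j(t),y_j(t'))}{t'-t}=|v|'_x+O(\tau).
$$
For a fixed small $\tau$ and large $j$, such pairs of times therefore give distinct points and satisfy (\ref{bal}) with $\varrho'$. On the compact set of pairs of times at distance at least $\tau$, we have $|\cW_y(t,t')|<\varrho'(y(t),y(t'))$. This strict inequality passes to $y_j$ for large $j$. Thus $y_j$ is a smooth embedded curve which is balanced for $\Phi'$. We may now assume that $y$ itself is such a curve or is constant.

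\emph{Step 2: extending the work.} Let $\cC$ be the image of the given compact interval, or of the circle. The function $e(t):=\cW_y(t_0,t)$, with $t_0$ fixed, is single-valued on $\cC$ and $1$-Lipschitz with respect to $\varrho'$. Its McShane extension
$$
f_1(x):=\min_t\big(e(t)+\varrho'(x,y(t))\big)
$$
is locally Lipschitz, equals $e$ on $\cC$, and satisfies $2\Theta\nabla f_1(x)\in\cE'(x)$ a.e.

Put $p:=\Upsilon(\dot y-Ay)$, so that $p^\rT\dot y=\dot e$ by (\ref{work}). Near $\cC$, define $f_0(x):=e(t)+p(t)^\rT(x-y(t))$, where $y(t)$ is the point nearest to $x$ on the curve, slightly prolonged if it is an arc. This function is smooth, equals $e$ on $\cC$, and has gradient $p$ there. Hence $\dot y=Ay+2\Theta\nabla f_0(y)$.

\emph{Step 3: gluing.} Near $\cC$, we have $|f_0-f_1|\le c\,\dist(x,\cC)$. For small $\eta>0$, let $\theta(x)$ equal $1$ if $\dist(x,\cC)\le\eta^2$, equal $0$ if $\dist(x,\cC)\ge\eta$, and be affine in $\ln\dist(x,\cC)$ in between. Then $|(f_0-f_1)\nabla\theta|\le c/|\ln\eta|$. By convexity, $f_2:=\theta f_0+(1-\theta)f_1$ satisfies
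\begin{equation}\label{slack}
\dist(2\Theta\nabla f_2(x),\cE'(x))\le o(1)|x|\quad\text{a.e., uniformly as }\eta\to0 .
\end{equation}
Subtract the value at the origin, so that $|f_2(x)|\le c|x|^2$. Then multiply by $\vartheta(\eta\ln|x|)$, where $\vartheta\in C_c^\infty(\mR)$ takes values in $[0,1]$ and equals $1$ near zero. This preserves (\ref{slack}) and makes the support compact in $\mR^n\setminus\{0\}$. Fix a small $\eta$ and mollify in $x$. Sufficiently fine mollifications satisfy the conditions in (\ref{ode}), and near $\cC$ they converge in $C^2$ to $f_0$ plus a constant. The claim follows from continuous dependence for ordinary differential equations.
\end{proof}

We next place these classical Hamiltonians at widely separated scales and quantize their sum.

\begin{lem}\label{lem:quant}
Suppose $a_j\to a$, and there are simple trajectories $y_j$, defined near intervals $[0,T_j]$, with
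\begin{equation}\label{grow}
|y_j(T_j)|>j\,\re^{a_jT_j}|y_j(0)|,\qquad j=1,2,\dots
\end{equation}
Then some $H_1\in\cU(\Psi)$ with a smooth Weyl symbol has $\alpha(H_1)\ge a$. If $a>0$, then also $\limsup_{t\to\infty}t^{-1}\ln V(t)\ge2a$ for an initial state with $V(0)<\infty$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:real}, (\ref{grow}) holds for solutions $\xi_j$ of (\ref{ode}) with some functions $f_j$. Choose compact annuli $U_j\subset\mR^n\setminus\{0\}$ whose interiors contain the support of $f_j$ and the set $\xi_j([0,T_j])$. Let $r_j$ increase so fast that the annuli $r_jU_j$ are disjoint and tend to infinity. Put
$$
F(x):=\sum_jr_j^2f_j(x/r_j),\qquad z(x):=2\Theta\nabla F(x)\in\cE_\Psi(x).
$$

We use the anti-Wick quantization $\cA(f):=\int f(x)|\zeta_x\ket\bra\zeta_x|\rd x$, with the measure normalized by $\cA(1)=I$; see \cite{F}. Its Weyl symbol is the convolution of $f$ with a centred Gaussian density. Since $\cA(f)$ is a compression of multiplication by $f$,
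\begin{equation}\label{KS}
\|\cA(f)\psi\|^2\le\bra\psi,\cA(|f|^2)\psi\ket .
\end{equation}
Also, for a complex affine function $l$, the operators $\cA(|l|^2)$ and $l(X)^\dagger l(X)$ differ by a scalar of modulus at most $c|\nabla l|^2$.

Let $H_1:=\cA(F)$, so that $Z=\cA(z)$. We have $|u^\rT z(x)|^2\le u^*\Psi(xx^\rT)u$ for all $u\in\mC^n$. Hence (\ref{KS}) shows that $H_1\in\cU(\Psi,\mu_0)$, with $\mu_0$ depending only on $\Psi$ and $\Theta$.

Commutation with $X_k$ replaces $P$ by $[X_k,P]$ in $\int z(x)D_xPD_x^\dagger\rd x$. The iterated commutators of $Z$ thus have this form, with finite rank operators $P$ built from Schwartz vectors. They are bounded from $\cH_1$ to $\cH$, because $|z(x)|\le c|x|$ and, for $\varphi\in\cS$,
$$
\int|\bra D_x\varphi,\psi\ket|^2\rd x=\|\varphi\|^2\|\psi\|^2,\qquad
x_k\bra D_x\varphi,\psi\ket=\bra D_x\varphi,X_k\psi\ket-\bra D_xX_k\varphi,\psi\ket .
$$
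Therefore $H_1$ is regular.

Fix $j$, put $\xi:=r_j\xi_j$, and let $V_j$ be the mean square for the initial state $\zeta_{\xi(0)}$. Then $\dot\xi=A\xi+z(\xi)$, and
$$
|z(x)-z(\xi(t))|\le C_j|x-\xi(t)|,\qquad x\in\mR^n,\ 0\le t\le T_j,
$$
with $C_j$ independent of all the scales $r_k$. Inside $r_jU_j$, this follows from the Lipschitz continuity of $\nabla f_j$, and outside from $|z(x)|\le c|x|$. By (\ref{GX}) and (\ref{KS}), the error $E(t):=\bE|X-\xi(t)|^2$ satisfies
$$
\dot E=2\Re\bE\big((X-\xi)^\rT(A(X-\xi)+Z-z(\xi))\big)+\|B\|^2\le C_j'(E+1),
$$
and $E(0)=\bra\zeta,X^\rT X\zeta\ket$. Thus $E(T_j)$ is bounded independently of the scales. By (\ref{grow}) for $\xi_j$, the $r_j$ can be chosen successively so large that
$$
V_j(T_j)>j^2\big(\re^{2a_jT_j}V_j(0)+1\big).
$$
This excludes (\ref{est}) for every rate below $a$.

If $a>0$, then $T_j\to\infty$ by Lemma~\ref{lem:wp}(a). Mix the above initial states with weights proportional to $1/(j^2V_j(0))$. The mixture has $V(0)<\infty$ and $V(T_j)\ge b\,\re^{2a_jT_j}$.
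\end{proof}

\begin{thm}\label{thm:low}
Suppose $\Phi\prec\Psi$. There is $H_1\in\cU(\Psi)$ with a smooth Weyl symbol such that $\alpha(H_1)\ge\min(\chi(\Phi),0)$. If $-Ax\notin\cE(x)$ for all $x\ne0$, then it can be chosen with $\alpha(H_1)\ge\chi(\Phi)$.
\end{thm}

\begin{proof}
A constant or periodic simple trajectory satisfies (\ref{grow}) with $a_j=-1/j$ and large $T_j$. By Lemma~\ref{lem:quant}, it gives $\alpha(H_1)\ge0$. If $-Ax\in\cE(x)$ for some $x\ne0$, then the constant trajectory $x$ is balanced, and the proof is complete.

Otherwise, each compact convex set $Ax+\cE(x)$, $x\ne0$, is strictly separated from the origin. By continuity, all nonzero solutions of (\ref{inc}) are advancing. By homogeneity and compactness of the unit sphere, the durations of their loops have a common positive lower bound. On a balanced trajectory, every loop has zero work.

Write $\chi:=\chi(\Phi)$ and take $a_j\to\chi$ with $a_j<\chi$, choosing $a_j>0$ if $\chi>0$. Since $\beta(T)\ge\re^{\chi T}$, there are balanced trajectories $y_j$ satisfying (\ref{grow}). If $\chi>0$, erase their loops one at a time. Each erasure preserves balance and (\ref{grow}), and finitely many erasures make $y_j$ injective. If $\chi\le0$ and some $y_j$ has a loop, then its shortest loop, continued periodically, is simple and gives $\alpha(H_1)\ge0\ge\chi$.

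In the remaining cases all the $y_j$ are injective. The strict inequality (\ref{grow}) survives a slight shortening of the intervals at both ends, after which Lemma~\ref{lem:quant} applies with $a=\chi$.
\end{proof}

\section{MEAN SQUARE STABILITY CRITERION}\label{sec:crit}

Let $\cR$ be the set of maps $\Phi$ such that the system is mean square stable for every $H_1\in\cU(\Phi)$. It is regarded as a subset of the cone of all linear maps (\ref{Phi}), with arbitrary $d$. The \emph{gain margin} of $\Phi$ is $\sup\{g\ge0:\ g^2\Phi\in\cR\}$. The isotropic map $\Phi_0(P):=(\Tr P)I_n$ has the form (\ref{Phi}), with the matrix units as the $G_k$.

\begin{thm}\label{thm:main}
Suppose $\mathrm{rank}\,B=n$.

(a) The interior of $\cR$ is $\{\Phi:\ \chi(\Phi)<0\}$.

(b) On this set, $\displaystyle\lim_{\eps\to0+}\ \sup_{H_1\in\cU(\Phi+\eps\Phi_0)}\alpha(H_1)=\chi(\Phi)$.

(c) If $\Phi(xx^\rT)\succ0$ for all real $x\ne0$, then the gain margin of $\Phi$ is $\sup\{g\ge0:\ \chi(g^2\Phi)<0\}$.
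\end{thm}

\begin{proof}
The set $\{\chi<0\}$ is open by Lemma~\ref{lem:comp} and is contained in $\cR$ by Theorem~\ref{thm:up}. If $\chi(\Phi)\ge0$, then $\Phi+\eps\Phi_0\notin\cR$ for all $\eps>0$ by Theorem~\ref{thm:low}. This proves (a).

By the same two theorems, the supremum in (b) lies between $\chi(\Phi)$ and $\chi(\Phi+\eps\Phi_0)$, so (b) follows from Lemma~\ref{lem:comp}.

In (c), $g_1^2\Phi\prec g^2\Phi$ whenever $0\le g_1<g$. Hence $g^2\Phi\in\cR$ implies $\chi(g_1^2\Phi)<0$ for all such $g_1$, by Theorem~\ref{thm:low}. Theorem~\ref{thm:up} gives the opposite inequality between the suprema.
\end{proof}

The maps which satisfy (\ref{LMI}) form an open set, since the term $\gamma\Pi$ leaves room for small changes of $\Phi$. Under (\ref{rank}), part (a) identifies the largest open set which can replace it.

\section{ILLUSTRATIVE EXAMPLES}\label{sec:ex}

Examples~\ref{ex:modes} and \ref{ex:np} use $\nu=n/2$ uncoupled modes with dampings $\kappa_j>0$ and frequencies $\omega_j\in\mR$. With $\bJ:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, they are specified by
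$$
2\Theta=J=I_\nu\ox\bJ,\qquad R=\mathrm{diag}(\omega_j)\ox I_2,\qquad M=\mathrm{diag}(\sqrt{\kappa_j})\ox I_2 .
$$
Then (\ref{rank}) holds, and $S$ and $A$ have the diagonal blocks $\omega_jI_2+\kappa_j\bJ$ and $\omega_j\bJ-\kappa_jI_2$.

\begin{exmp}\label{ex:modes}
Let $\Phi=g^2\Phi_0$, so that $ZZ^\rT\preccurlyeq(g^2X^\rT X+\mu_0)I_n$. We show that the gain margin of $\Phi_0$ is the number $g_*>0$ given by
\begin{equation}\label{gstar}
g_*^2=\max_{\theta\in\mR}\min_j\big(\kappa_j^2(1-\theta^2)+2\theta\kappa_j\omega_j\big)
=\min_p\Big(\sum_jp_j\kappa_j^2+\frac{(\sum_jp_j\kappa_j\omega_j)^2}{\sum_jp_j\kappa_j^2}\Big).
\end{equation}
Here $p$ ranges over probability vectors, and the two expressions agree by the minimax theorem. In this case, $\cE(x)$ is the ball of radius $g|x|$, and paths through the origin give $\varrho(x,x')\le g(|x|^2+|x'|^2)/2$. Let $y_j,z_j\in\mR^2$ denote the blocks of $y$ and of $z:=\dot y-Ay$.

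Suppose $g<g_*$. Take an optimal $\theta$ and put $\pi_j:=\kappa_j+\theta\omega_j$. Then $2\kappa_j\pi_j\ge g_*^2+\kappa_j^2(1+\theta^2)$, and hence $\pi_j\ge g_*\sqrt{1+\theta^2}>g|\theta|$. Along a balanced trajectory, a Popov type computation (compare \cite{JPU}) gives
$$
\frac{\rd}{\rd t}\Big(\sum_j\pi_j|y_j|^2+2\theta\cW_y(0,t)\Big)
=\sum_j2\kappa_j\big(z_j^\rT(I_2-\theta\bJ)y_j-\pi_j|y_j|^2\big)\le-(g_*^2-g^2)|y|^2 .
$$
By (\ref{bal}), $|2\theta\cW_y(0,t)|\le g|\theta|(|y(0)|^2+|y(t)|^2)$. Therefore $|y(T)|^2+\int_0^T|y|^2\rd t\le c|y(0)|^2$, with $c$ independent of $T$. Applying this also on the intervals $[t,T]$ gives $T\beta(T)^2\le c^2$. Thus $\chi<0$, and Theorem~\ref{thm:up} applies.

Now suppose $g>g_*$. Take an optimal $p$, a unit vector $u\in\mR^2$ and $a>0$, and put
$$
y_j(t):=\sqrt{p_j}\,\re^{at}\re^{(\omega_j-\vartheta\kappa_j)t\bJ}u,\qquad
\vartheta:=\frac{\sum_jp_j\omega_j(a+\kappa_j)}{\sum_jp_j\kappa_j^2}.
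$$
Then $z_j=((a+\kappa_j)I_2-\vartheta\kappa_j\bJ)y_j$, and the work vanishes identically. The ratio $|z|/|y|$ is constant in time and tends to $g_*$ as $a\to0$. For small $a$, the curve $y$ is thus a simple trajectory for some gain below $g$. By Lemma~\ref{lem:quant}, some $H_1\in\cU(g^2\Phi_0)$ makes the mean square unbounded, with upper exponential growth rate at least $2a$.

For identical modes, (\ref{gstar}) gives $g_*=\sqrt{\kappa^2+\omega^2}$. The LMI (\ref{LMI}) is feasible exactly when $g<\kappa/\sqrt n$: necessity follows by taking the trace, and sufficiency by taking $\Pi=I_n$. The margin of \cite{SVP} can therefore be improved by exactly the factor $\sqrt{n(1+\omega^2/\kappa^2)}$. The small gain bound $1/\|(sI_n-A)^{-1}\|_\infty$ and the margin of the inclusion (\ref{inc}) without (\ref{bal}) are both equal to $\kappa$.

The margin cannot in general be found from quadratic perturbations. For two modes with equal damping $\kappa$ and frequencies $\omega>0$ and $-2\omega$, (\ref{gstar}) gives $g_*=\kappa$. However, every quadratic $H_1$ in the class preserves stability if $g<\omega/2$. Indeed, by (\ref{force}), it adds a Hamiltonian matrix of operator norm at most $g$ to the antisymmetric Hamiltonian matrix $A+\kappa I_4$. The sum has one eigenvalue in each of the four disjoint discs of radius $g$ about $\pm i\omega$ and $\pm2i\omega$. Its spectrum is symmetric about the imaginary axis, so these eigenvalues are imaginary.
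\end{exmp}

\begin{exmp}
Consider any system with (\ref{rank}) and $R\succ0$, and the uncertainty $ZZ^\rT\preccurlyeq g^2XX^\rT+\mu_0I_n$. Let $a_0<0$ be the largest real part of the eigenvalues of $A$. The LMI (\ref{LMI}) and the exponential stability of (\ref{inc}) both require $g<-a_0$. On the other hand, $|v|_x=g|v^\rT\Upsilon x|$ vanishes along rays from the origin, so $\varrho\equiv0$. On a solution of $\dot y=Ay+g\delta y$, the work accumulates at the rate $-g\delta\,y^\rT Ry$. Hence the only balanced trajectories are the nominal ones, and $\chi=a_0$ for every $g$. By Theorem~\ref{thm:up}, the gain margin is infinite, and $\alpha(H_1)\le a_0$ at every gain.
\end{exmp}

\begin{exmp}\label{ex:np}
Let $\kappa_j=1$ and $\omega_j=0$, so that $A=-I_n$. Take a graph on $\nu$ vertices with clique number $q\ge2$. For each edge $\{j,k\}$, let
$$
G_{\{j,k\}}:=g(e_je_k^\rT+e_ke_j^\rT)\ox\mathrm{diag}(1,-1),
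$$
where the $e_j$ are the standard basis vectors of $\mR^\nu$. The matrices $G(\delta)$ and $\Upsilon G(\delta)$ are symmetric. By the Motzkin--Straus theorem \cite{MS}, the maximum of $\sum_{\text{edges}}p_jp_k$ over probability vectors is $(1-1/q)/2$. Hence the largest eigenvalue of $G(\delta)$, maximized over $|\delta|\le1$, is
$$
\lambda=g\max_{|u|=1}\Big(\sum_{\text{edges}}4u_j^2u_k^2\Big)^{1/2}=g\sqrt{2(1-1/q)}.
$$
This is the reduction used for tensor norms by Nesterov; see \cite{HL}.

If $\lambda<1$, then $\chi\le\lambda-1<0$, and $\Phi\in\cR$ by Theorem~\ref{thm:up}. If $\lambda\ge1$, take $H_1=\frac12X^\rT\Upsilon G(\delta)X$ with a maximizing $\delta$. Then $Z=G(\delta)X$ satisfies (\ref{ZZ}) by the Cauchy--Schwarz inequality. The mean of $X$ evolves with the non-Hurwitz matrix $A+G(\delta)$, so $\Phi\notin\cR$. Membership in $\cR$ for rational gains between consecutive thresholds therefore determines the clique number. Thus deciding robust mean square stability for the class of \cite{SVP} is NP-hard, and no exact polynomial time test can replace (\ref{LMI}) unless P${}={}$NP.
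\end{exmp}

\section{CONCLUSION}\label{sec:conc}

For a noise matrix of full row rank, we have found the interior of the region of robust mean square stability under the operator inequality of \cite{SVP}. Inside this region, we have found the worst-case decay rate, up to an arbitrarily small enlargement of the class. Both are determined by classical trajectories which obey a work constraint. The construction of worst-case Hamiltonians holds for any noise matrix. We have not proved the upper bound without the rank condition, and we make no general claim about stability on the boundary of the region.

\end{document}
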